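\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\hb}{{\hat\beta}}
\newcommand{\bb}{{\bar\beta}}
\newcommand{\kL}{\kappa_{\rm L}}

\begin{document}

\title{Group Sparse Recovery Beyond the Group Lasso Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Zhang bounded the error of group Lasso under a sparse eigenvalue
condition. The sharp form of that condition is now known; in terms of
restricted isometry it is $\delta_{2k}<1/\sqrt2$. We show that an error bound
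of the same order can be had past this threshold, for every design and every
strongly group-sparse signal. A polynomial time estimator attains it when
$\delta_{2k}\le1/\sqrt2+\varepsilon$, for a small absolute $\varepsilon>0$.
With an extra factor $2^{O(g)}$ in time, where $g$ is the number of active
groups, it suffices that $\delta_{2k}<(7+4\sqrt2)/17\approx0.7445$. This is one
case of an explicit condition that can be weaker than the group Lasso condition
by an arbitrarily large factor. Relaxing it any further would solve a sparse
PCA problem that is believed to be hard.
\end{abstract}

\section{Introduction}

Let $X$ be a fixed $n\times p$ design matrix, and suppose that we observe
\[
y=X\bb+\epsilon\in\R^n .
\]
The noise $\epsilon$ need not be centered. The $p$ variables are divided into
$m$ known groups, and the nonzero entries of $\bb$ lie in at most $g$ groups
that together contain at most $k$ variables. We wish to estimate $\bb$ in the
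Euclidean norm $\|\cdot\|$.

The main theorem of Huang and Zhang \cite[Theorem 5.1]{HZ} shows that group
Lasso has squared error $O((k+g\ln m)/n)$. Its critical hypothesis limits the
ratio between upper and lower sparse eigenvalues of $X$. Exhaustive search over
sets of $g$ groups attains the same rate for any bounded ratio, but takes time
about $m^g$. The hypothesis is thus a price paid for computation. Its best form
for group Lasso has since been determined, and we know of no efficient
estimator that has been shown to tolerate a larger ratio. This paper gives one.

\section{Strong Group Sparsity}

Let $G_1,\ldots,G_m$ partition $\{1,\ldots,p\}$, with $k_j=|G_j|$. For a set
$T$ of groups put $G_T=\cup_{j\in T}G_j$. We write $h_T\in\R^p$ for the vector
that equals $h$ on $G_T$ and vanishes elsewhere, $h_j$ for $h_{\{j\}}$, and
$X_T$ for the columns of $X$ in $G_T$.

\begin{definition}[\cite{HZ}]
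A set $S$ of groups is a $(g,k)$-set if $|S|\le g$ and $|G_S|\le k$. A vector
$\beta$ is $(g,k)$ strongly group-sparse if $\beta=\beta_S$ for such a set.
\end{definition}

To handle unequal sizes, fix weights $w_j>0$ such that
$w(S):=\sum_{j\in S}w_j\le1$ for all $(g,k)$-sets. The choice that corresponds
to the tuning parameters $A,B$ of \cite{HZ} is
\begin{equation}\label{eq:weights}
w_j=\frac{A^2k_j+B^2}{A^2k+B^2g}.
\end{equation}
By \emph{even groups} we mean $k_j=k/g$ and $w_j=1/g$ for all $j$. A group with
$w_j>1$ cannot be active, so we delete such groups. Put
\[
\|h\|_w=\sum_j\sqrt{w_j}\,\|h_j\|,\qquad\text{so that}\qquad
\|h_T\|_w\le\sqrt{w(T)}\,\|h_T\| .
\]
Group Lasso \cite{YL} minimizes $\|y-X\beta\|^2$ plus a positive multiple of
$\|\beta\|_w$.

Our estimator starts from a solution $x$ of a convex relaxation. Even when $x$
is wrong, we can compute from it a list of unit vectors, called its
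\emph{menu}, one of which points partly toward $\bb$. A \emph{level set} of $x$
is a nonempty set $U=\{j:\|x_j\|\ge a\sqrt{w_j}\}$ with $a>0$; there are at
most $m$ of them. Let $e_j=x_j/\|x_j\|$ and $e_U=\sum_{j\in U}\sqrt{w_j}\,e_j$.
Let $\xi_U$ be any unit vector that minimizes $\|X\xi\|$ in the span of
$\{e_j:j\in U\}$. Given $\gamma\in(0,1)$, we use one of two menus.
\begin{itemize}
\item The \emph{spectral menu} consists of $\pm e_U/\|e_U\|$ and $\pm\xi_U$,
for all level sets $U$.
\item The \emph{subset menu} consists of $-x_D/\|x_D\|$, for all nonempty
subsets $D$ of level sets $U$ with $w(U)\le1/\gamma$.
\end{itemize}

\paragraph{The estimator.}
The inputs are $\lambda,\rho>0$, $\kappa\ge1$, $\gamma$, and a menu. Divide $X$
and $y$ by $\sqrt{n\rho}$, and divide $\lambda$ by $\rho$. Let
\[
{\cal F}=\{x:\ |(y-Xx)^\top Xh|\le\lambda(\|h\|+\|h\|_w)\text{ for all }h\}.
\]
Call group $j$ \emph{large} if $w_j>\gamma$. Set $\theta=1/(8\sqrt\kappa)$,
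$\hb=0$ and $r=\|X^\top y\|+2\lambda$. While $r\ge8\lambda/(\gamma^2\theta)$,
perform the following round with $\tau=\gamma\theta r$.
\begin{enumerate}
\item For each set $L$ of large groups with $w(L)\le1$, and each
$N\in\|\hb\|_w+\tau{\mathbb Z}$ within $2r$ of $\|\hb\|_w$, form
\[
P=\{x\in{\cal F}:\ \|x\|_w\le N,\ x_j=0\text{ for all large }j\notin L\}.
\]
\item For each nonempty $P$, grow a tree of depth at most
$\lceil(\gamma\theta)^{-2}\rceil$. The root is the Euclidean projection of
$\hb$ onto $P$. The children of a node $x$ are the projections of $x+\tau d$
onto $P$, for $d$ in the menu of $x$.
\item Replace every node of every tree by a nearest $(g,k)$ strongly
group-sparse vector. Let the new $\hb$ be one of these with the smallest
$\|y-X\beta\|$, and halve $r$.
\end{enumerate}
Membership in $\cal F$ means that $X^\top(y-Xx)=a+b$ with $\|a\|\le\lambda$ and
$\|b_j\|\le\lambda\sqrt{w_j}$ for all $j$. Each projection is therefore a
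second-order cone program. The rounding in Step 3 is a knapsack problem, solved
by dynamic programming in $O(p+mgk)$ operations. As is customary, we count cone
programs and eigenvector computations as polynomial time operations.

\section{Related Work}

The statistical side of \cite{HZ} is well understood. Oracle inequalities under
restricted eigenvalue conditions appear in \cite{LPGT,BLT}, and \cite{LPGT}
gives minimax lower bounds. Optimal rates that also account for sparsity inside
groups are obtained in \cite{LZY,ZLLY}, under restricted eigenvalue conditions
or with small isometry constants.

For the design condition, let $\delta_s$ be the restricted isometry constant,
for squared norms, over unions of even groups with at most $s$ variables. Eldar
and Mishali \cite{EM} showed that $\delta_{2k}<\sqrt2-1$ suffices for
mixed-norm minimization. For ordinary sparsity and $t\ge4/3$, Cai and Zhang
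\cite{CZ} found the sharp condition $\delta_{tk}<\sqrt{1-1/t}$ for $\ell_1$
minimization. Li and Chen \cite{LC} extended it to groups. These two papers are
the closest to ours. Sharpness at $t=2$ is due to Davies and Gribonval
\cite{DG}, who showed that iteratively reweighted $\ell_1$ minimization can
fail there too. Global minimizers of nonconvex penalties do better \cite{FL},
but are not known to be efficiently computable in this range.

Other work goes beyond worst-case guarantees by making the signal random
\cite{ER,BDC} or the design random \cite{DJM}. We do neither.

Several of our tools are borrowed. The set $\cal F$ is a version of the Dantzig
selector constraint \cite{CT}. Repeatedly guessing a correlated direction is
the energy decrement argument of \cite{FK}. Searching among extreme
eigenvectors comes from algorithms for unique games \cite{Ko}, and branching
over candidate variables is used in \cite{KWS}. Our sampling argument is
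Maurey's empirical method, applied to sparse eigenvalues in \cite{Ol,LM}.
Inequality \eqref{eq:cz} is a probabilistic form of the argument of \cite{CZ}.
Sparse PCA has been reduced to sparse regression in \cite{BPP,KKMR,BDT}. The
new ingredients are a comparison of two sampling rates
(Lemma~\ref{lem:tail}) and an analysis of near equality in \eqref{eq:cz}
(Lemma~\ref{lem:rigid}).

\section{Assumptions}

The noise enters only through the following deterministic condition.

\begin{assumption}[Group noise condition]\label{as:noise}
For some $\lambda>0$ and all $h\in\R^p$,
\[
|\epsilon^\top Xh|/n\le\lambda(\|h\|+\|h\|_w).
\]
\end{assumption}

For the design, let $\phi_-(t)$ and $\phi_+(t)$ be the minimum and maximum of
$\|Xh\|^2/(n\|h\|^2)$ over nonzero $h=h_T$ with $w(T)\le t$. For even groups
these are the quantities $\rho_-(tk)$ and $\rho_+(tk)$ of \cite{HZ}.

\begin{assumption}[Group sparse eigenvalue condition]\label{as:eig}
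For some $t\ge2$, $v\ge1$, $\kappa\ge1$ and $\rho>0$,
\[
\phi_-(t)\ge\rho,\qquad\phi_+(v)\le\kappa\rho .
\]
\end{assumption}

Part (a) of the next result shows that Assumption~\ref{as:noise} covers both
the noise and the approximation error allowed in \cite{HZ}.

\begin{proposition}\label{prop:noise}
Under Assumption~\ref{as:eig}, Assumption~\ref{as:noise} holds in each of the
following cases.
\begin{itemize}
\item[(a)] The weights are \eqref{eq:weights},
$\lambda=\sqrt{(A^2k+B^2g)/(8n)}$, and
$\|X_j^\top\epsilon\|\le\sqrt n(A\sqrt{k_j}+B)/4$ for all $j$. This event has
probability at least $1-\eta$ under Assumptions 4.1 and 4.2 of \cite{HZ}, when
$A,B$ are chosen as in Theorem 5.1 there.
\item[(b)] With probability at least $1-\eta$, if the groups are even,
$\epsilon\sim N(0,\sigma^2I)$, and
\[
\lambda=\sigma\sqrt{\kappa\rho/n}\,
\Big(\sqrt k+\sqrt{2g\ln(em/g)+2\ln(1/\eta)}\Big).
\]
\item[(c)] $\|\epsilon\|\le\sqrt n\,\Delta$ and
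$\lambda=4\sqrt{\kappa\rho}\,\Delta$.
\end{itemize}
\end{proposition}

\section{Main Results}

Define
\[
\kL(t)=(\sqrt t+\sqrt{t-1})^2,\qquad
\kappa_*(t,v)=1+(\sqrt v+\sqrt{t-1})^2 .
\]
The condition of \cite{CZ,LC} is, after rescaling, Assumption~\ref{as:eig} with
$v=t$ and $\kappa<\kL(t)$. Group Lasso can fail for every $\kappa>\kL(t)$,
however large $v$ is (Proposition~\ref{prop:lasso}). In contrast,
$\kappa_*(t,t)=\kL(t)+1$, and $\kappa_*(t,v)$ grows linearly in $v$.

\begin{theorem}\label{thm:main}
For every $t\ge2$ there is $\varepsilon_0(t)>0$ with the following property.
Let $\bb$ be $(g,k)$ strongly group-sparse, and let
Assumptions~\ref{as:noise} and~\ref{as:eig} hold. Consider three cases:
\begin{itemize}
\item[(i)] $v=t$ and $\kappa=\kL(t)+\varepsilon_0(t)$, with the spectral menu;
\item[(ii)] $\kappa<\kappa_*(t,v)$, with the subset menu;
\item[(iii)] $\kappa<\kappa_*(t,v)$ and $v\le t-1$, with an empty menu.
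\end{itemize}
In each case there is $\gamma\in(0,1)$, depending only on $(t,v,\kappa)$, for
which the estimator satisfies
\begin{equation}\label{eq:main}
\|\hb-\bb\|\le C\lambda/\rho,\qquad C=64\sqrt\kappa/\gamma^2 .
\end{equation}
It stops within $\log_2(2+\|X^\top y\|/(n\lambda))$ rounds. A round takes time
$(np)^{O(1)}$ in cases (i) and (iii), and $2^{O(1/\min_jw_j)}(np)^{O(1)}$ in
case (ii). The implied constants depend only on $(t,v,\kappa)$.
\end{theorem}

With Proposition~\ref{prop:noise}(a), the conclusion reads
\[
\|\hb-\bb\|\le\frac{C}{\rho\sqrt{8n}}\sqrt{A^2k+B^2g},
\]
which is the bound of \cite{HZ} up to a constant factor. The extra time in case
(ii) is $2^{O(g)}$ for even groups, and also for the weights \eqref{eq:weights}
when $gB^2\ge kA^2$. It is then polynomial if $g=O(\ln p)$, whatever the group
sizes.

For even groups the theorem covers all designs admitted in \cite{HZ}. The
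critical condition there implies
\[
c:=\frac{\rho_+(s)-\rho_-(2s)}{\rho_-(s)}\le\frac16\sqrt{s/k}
\]
for some $s\ge k$. If $s\ge2k$, then $t=v=s/k$ gives a ratio of at most
$1+\sqrt t/6<\kL(t)$. If $s<2k$, then $\rho_-(2k)\ge(1-c)\rho_+(k)$ with
$c<1/4$, so case (iii) applies with $t=2$ and $v=1$. For uneven groups our
eigenvalues are indexed by weight rather than by number of variables, and we
make no general claim of inclusion.

Two special cases follow at once from Proposition~\ref{prop:noise}. The first
takes $t=v=2$, for which $\kL=3+2\sqrt2$ and $\kappa_*=4+2\sqrt2$. To our
knowledge it is new even for groups of size one.

\begin{corollary}[Compressive sensing]
Let the groups be even, $1-\delta\le\rho_-(2k)\le\rho_+(2k)\le1+\delta$, and
$\|\epsilon\|\le\sqrt n\,\Delta$ with $\Delta>0$. There is an absolute constant
$\varepsilon>0$ such that every $(g,k)$ strongly group-sparse $\bb$ is
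recovered with error $O(\Delta)$
\begin{itemize}
\item in polynomial time, if $\delta\le1/\sqrt2+\varepsilon$;
\item in $2^{O(g)}$ times polynomial time, for any fixed
$\delta<(7+4\sqrt2)/17$.
\end{itemize}
Without noise, $\Delta$ may be arbitrarily small, and the time grows linearly
in $\ln(1/\Delta)$.
\end{corollary}

The second needs a lower eigenvalue only at order $2k$, where its positivity is
necessary for identifiability.

\begin{corollary}[Even group size]
Let the groups be even and $\epsilon\sim N(0,\sigma^2I)$. Fix $v\ge1$ and
$\kappa<v+2\sqrt v+2$, and suppose $\rho_-(2k)\ge\rho$ and
$\rho_+(vk)\le\kappa\rho$. In $2^{O(g)}$ times polynomial time, with
probability at least $1-\eta$, we obtain
\[
\|\hb-\bb\|^2=O\left(\frac{\sigma^2\,(k+g\ln(em/g)+\ln(1/\eta))}{n\rho}\right).
\]
\end{corollary}

For instance, $v=100$ permits any $\kappa<122$, while group Lasso can fail at
$\kappa=5.83$.

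\section{Sharpness of the Thresholds}

Since our claims concern worst-case designs, we examine them by construction
rather than by simulation. The first construction is that of \cite{DG,CZ}.

\begin{proposition}\label{prop:lasso}
Let $t\ge2$ and $\kappa>\kL(t)$. For any common group size and all large $g$,
there is a design with even groups that satisfies Assumption~\ref{as:eig} for
every $v$, and a strongly group-sparse $\bb$, with the following property. When
$y=X\bb$, the group Lasso solutions stay a positive distance from $\bb$,
uniformly in the regularization parameter.
\end{proposition}

The second concerns all algorithms. In \emph{negative-spike sparse PCA} one
observes $n$ samples from $N(0,I_m-(1-\eta)\bb\bb^\top)$ and must estimate
$\bb$. We take $\bb={\bf 1}_S/\sqrt g$ for an unknown set $S$ of size $g$.

\begin{proposition}\label{prop:hard}
Fix $t\ge2$, $v\ge1$, $\kappa>\kappa_*(t,v)$ and $C$. Suppose that an estimator
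achieves $\|\hb-\bb\|\le C\lambda/\rho$ whenever
Assumptions~\ref{as:noise} and~\ref{as:eig} hold with even groups of size one.
Then there are constants $\eta\in(0,1)$ and $C'$ such that one call to the
estimator solves negative-spike sparse PCA to error $0.1$, with probability at
least $0.9$, whenever $n\ge C'g\ln(em/g)$.
\end{proposition}

Polynomial time methods for negative-spike sparse PCA are conjectured to need
about $g^2$ samples; see \cite{KKMR,BDT} for evidence. We also know of no method
that uses $O(g\ln m)$ samples and time $2^{O(g)}m^{O(1)}$. At that running time
it is immaterial that our spike is nonnegative, since random sign changes make
a signed spike nonnegative with probability $2^{-g}$. If no such method exists,
then $\kappa_*(t,v)$ is the exact threshold in cases (ii) and (iii). Only this
optimality statement is conditional.

\section{Conclusion}

The sharp eigenvalue threshold of group Lasso is not the limit of efficient
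group sparse recovery. The error bound of \cite{HZ} remains attainable, up to a
constant factor,
\begin{itemize}
\item in polynomial time, strictly above that threshold;
\item in time exponential only in the number of active groups, up to the
explicit and conditionally optimal value $\kappa_*(t,v)$.
\end{itemize}
The constants $\varepsilon_0(t)$ and $\gamma$ come from a limiting argument. We
have not computed them and expect them to be very small, so the estimator is
not a practical one. For $v=t$ and unrestricted $g$, the exact polynomial time
threshold remains open.

\appendix

\section{Proof of Proposition~\ref{prop:noise}}

In (a), the inequality $A\sqrt{k_j}+B\le\sqrt{2(A^2k_j+B^2)}$ gives
$\|X_j^\top\epsilon\|/n\le\lambda\sqrt{w_j}$, and we sum over groups. The
probability of the event is the first step in the proof of
\cite[Theorem 5.1]{HZ}.

In (b), let $a=X^\top\epsilon/n$. For $|T|=g$ we have
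$\|X_T\|^2\le n\kappa\rho$. Gaussian concentration and a union bound over at
most $(em/g)^g$ sets give $\max_{|T|=g}\|a_T\|\le\lambda$ with probability at
least $1-\eta$. Let $T$ hold the $g$ largest blocks of $a$. Every other block
has norm at most $\lambda/\sqrt g$, so
$|a^\top h|\le\lambda\|h\|+\lambda\|h\|_w$.

Part (c) follows from Cauchy--Schwarz and Lemma~\ref{lem:upper}.

\section{Proof of Proposition~\ref{prop:lasso}}

From here on we write $u=t-1\ge1$. Let $\nu=u+\sqrt{ut}$. Let $a\in\R^m$ have
$g$ entries equal to $1$, indexed by $S$, and $\lfloor\nu g\rfloor-1$ entries
equal to $-1/\nu$. Take $X^\top X/n=(I-aa^\top/\|a\|^2)\otimes I$. Then
$\phi_+(v)\le1$. The value $\phi_-(t)$ is the fraction of $\|a\|^2$ outside the
$\lfloor tg\rfloor$ largest entries, which tends to
$(\nu-u)/(\nu^2+\nu)=1/\kL(t)$ as $g\to\infty$.

Let $h=a\otimes e$ for a unit vector $e$, and let $\bb=h_S$. Then $Xh=0$ and
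$\|\bb-h\|_w<\|\bb\|_w$. By continuity $\|\beta-h\|_w<\|\beta\|_w$ in a
neighborhood of $\bb$, so no point of that neighborhood is a solution.

\section{Proof of Proposition~\ref{prop:hard}}

Let $Z$ be the $n\times m$ matrix of samples, $d=t+\sqrt{uv}$ and
$\mu=1+\sqrt{u/v}$. Give the estimator $\sqrt{n+1}$ times the following design
and response:
\[
X=\begin{pmatrix}\sqrt{d/n}\,Z\\ \sqrt{\mu/g}\,{\bf1}^\top\end{pmatrix},
\qquad y=\begin{pmatrix}0\\ \sqrt\mu\end{pmatrix}.
\]
For $h\in\R^m$, let $a$ and $b$ be the sums of its entries on and off $S$, each
divided by $\sqrt g$. Then
\[
Q(h):=\E\|Xh\|^2=d\|h\|^2-d(1-\eta)a^2+\mu(a+b)^2 .
\]
If $h$ has at most $vg$ nonzero entries, then
$Q(h)\le(d+\mu v)\|h\|^2=\kappa_*\|h\|^2$.

Now let $h$ have at most $tg$ nonzero entries, $\varphi g$ of them in $S$. We
claim that $Q(h)\ge\|h\|^2$. This is clear if $a=0$. Otherwise $0<\varphi\le1$
and
\[
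\|h\|^2\ge a^2/\varphi+b^2/(t-\varphi).
\]
The right side is convex in $\varphi$ and smallest at
$\varphi=t|a|/(|a|+|b|)$, where it equals $(|a|+|b|)^2/t$. If $|b|>u|a|$, we
get $\|h\|^2\ge ta^2$, and the claim follows from $(d-1)t\ge d$. If
$|b|\le u|a|$, the minimizer is at least $1$, so $\|h\|^2\ge a^2+b^2/u$. Then
\[
Q(h)-\|h\|^2\ge-a^2+(1+\sqrt{v/u})\,b^2+(1+\sqrt{u/v})(a+b)^2\ge0
\]
by Cauchy--Schwarz applied to $a=(a+b)-b$.

Choose $\varepsilon\in(0,1)$ with
$\kappa_*+\varepsilon\le\kappa(1-\varepsilon)$. Take $C'$ large, and apply
concentration of Gaussian sample covariances with a union bound over supports.
With probability at least $0.9$, we have
$|\|Xh\|^2-Q(h)|\le\varepsilon\|h\|^2$ for all $h$ with at most $\max(t,v)g$
nonzero entries, and also $\|Z\bb\|^2\le2n\eta$. Then Assumption~\ref{as:eig}
holds with $\rho=1-\varepsilon$, and $\|y-X\bb\|^2\le2d\eta$. By
Proposition~\ref{prop:noise}(c) the error is at most
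$4C\sqrt{2\kappa d\eta/\rho}$, which is below $0.1$ for small $\eta$.

\section{Technical Lemmas}

In the remaining sections $X$ has been divided by $\sqrt{n\rho}$, and
$\phi_\pm$ denote the extreme values of $\|Xh\|^2/\|h\|^2$. Thus
$\phi_-(t)\ge1$ and $\phi_+(v)\le\kappa$. The first lemma is standard.

\begin{lemma}\label{lem:upper}
For all $T$ and $h$, we have $\|X_T\|^2\le\kappa(2w(T)+1)$ and
$\|Xh\|\le4\sqrt\kappa(\|h\|+\|h\|_w)$.
\end{lemma}
\begin{proof}
Starting from single groups, merge parts of weight at most $1/2$ until at most
one such part remains. This splits $T$ into at most $2w(T)+1$ parts of weight
at most $1$, and Cauchy--Schwarz gives the first bound.

Next sort the groups by decreasing $\|h_j\|/\sqrt{w_j}$. Cut them into
consecutive blocks $T_1,T_2,\ldots$ of weight in $[1,2]$, the last possibly
lighter. Then $\|h_{T_{i+1}}\|\le\sqrt2\|h_{T_i}\|_w$, and so
$\|Xh\|\le\sqrt{5\kappa}(\|h\|+\sqrt2\|h\|_w)$.
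\end{proof}

We study the errors that the convex relaxation cannot exclude through sequences
of examples. Dimensions and groups may vary along a sequence, and we suppress
its index.

\begin{definition}
A sequence of tuples $(X,w,S,h)$ is \emph{critical} for $(t,v,\kappa)$ if
$\phi_-(t)\ge1$, $\phi_+(v)\le\kappa+o(1)$, $w(S)\le1$, all weights outside $S$
are at most some positive $\bar w\to0$, and
\[
\|h\|=1,\qquad\|Xh\|\to0,\qquad\|h_{S^c}\|_w\le\|h_S\|+o(1).
\]
\end{definition}

\paragraph{Normal form.}
Given such a sequence, divide $h$ by
$(1+\bar w^{1/3})\max(\|h_S\|,\|h_{S^c}\|_w,1/2)$. Now $1-o(1)\le\|h\|\le2$.
For $j\notin S$ with $h_j\ne0$, write $h_j=-z_j\sqrt{w_j}\,e_j$ with $z_j>0$
and $\|e_j\|=1$. Among these groups let
\[
H=\{j:z_j\ge1/u\},\qquad J=\{j:z_j<1/u\},
\]
and put $f=h_{S\cup H}$ and $\zeta=\sum_{j\in J}w_jz_j$. Then
\begin{equation}\label{eq:budget}
w(H)+u\zeta\le u\|h_{S^c}\|_w\le u/(1+\bar w^{1/3}).
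\end{equation}
In particular $\zeta\le1$ and $\|h_J\|^2\le\zeta/u\le1$. Pass to a subsequence
on which the maximum above is always $1/2$, or never is. Accordingly,
\begin{equation}\label{eq:alt}
\text{either}\quad\|f\|^2\ge3-o(1)\quad\text{or}\quad\|h_S\|\to1 .
\end{equation}
In both cases $\|f\|\ge1-o(1)$.

\paragraph{Sampling.}
For $\pi\in\R^J$ put $e(\pi)=\sum_{j\in J}\pi_j\sqrt{w_j}\,e_j$. Since
$e(z)=f-h$, we have $Xe(z)=Xf+o(1)$. If $\pi\in[0,1]^J$, let $T$ contain each
$j\in J$ independently with probability $\pi_j$, and put
$e_T=\sum_{j\in T}\sqrt{w_j}\,e_j$. Then $\E e_T=e(\pi)$, $\|e_T\|^2=w(T)$, and
\[
\E\|Xe_T-Xe(\pi)\|^2=\sum_{j\in J}w_j\pi_j(1-\pi_j)\|Xe_j\|^2 .
\]
We only use $\pi$ with $\E w(T)=u\zeta$ or $\E w(T)=v\zeta$. The variance of
$w(T)$ is $O(\bar w)$. By \eqref{eq:budget} and Chebyshev's inequality, with
probability $1-O(\bar w^{1/3})$ we have $w(S\cup H\cup T)\le t$ in the first
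case and $w(T)\le v$ in the second. By Lemma~\ref{lem:upper}, every random
quantity below is bounded by a fixed polynomial in $w(T)$, and
$\E e^{w(T)}=O(1)$. The exceptional event therefore contributes $o(1)$, and we
may apply the eigenvalue bounds under expectations with error $o(1)$.

The next lemma says that below $\kappa_*$, an error must place a fixed share of
its Euclidean norm on inactive groups.

\begin{lemma}\label{lem:tail}
If $\kappa<\kappa_*(t,v)$, then every critical sequence has $v>u$ and
$\liminf\|h_{S^c}\|>0$.
\end{lemma}
\begin{proof}
Suppose that $v\le u$, or that $\|h_{S^c}\|\to0$ along a subsequence. In the
latter case the groups of $J$ with $z_j>1/v$ have total weight at most
$v^2\|h_J\|^2=o(1)$. We reset their $z_j$ to zero, which does not increase
$\zeta$ and changes $Xe(z)$ by $o(1)$. In both cases $uz$ and $vz$ now lie in
$[0,1]^J$. Define
\[
D_s=\sum_{j\in J}w_jz_j(1-sz_j)\|Xe_j\|^2 .
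\]
Then $D_u-D_v=(v-u)\sum_Jw_jz_j^2\|Xe_j\|^2\le o(1)$ in both cases.

Sample with $\pi=vz$ and apply the upper eigenvalue bound to $e_T$:
\[
v^2\|Xf\|^2+vD_v\le\kappa v\zeta+o(1).
\]
Sample with $\pi=uz$ and apply the lower bound to $(u+\sqrt{uv})f-e_T$:
\[
uv\|Xf\|^2+uD_u\ge(u+\sqrt{uv})^2\|f\|^2+u\zeta-o(1).
\]
Divide these inequalities by $v$ and $u$ respectively and compare them. We
obtain
\[
(\kappa-1)\zeta\ge(\sqrt u+\sqrt v)^2\|f\|^2-o(1).
\]
As $\zeta\le1$ and $\|f\|\ge1-o(1)$, this forces $\kappa\ge\kappa_*(t,v)$.
\end{proof}

At the group Lasso threshold, approximate null vectors have an essentially
unique profile on $J$.

\begin{lemma}\label{lem:rigid}
Take a critical sequence for $(t,t,\kL(t))$ in normal form, and let
$\pi_j=uz_j\in(0,1)$ for $j\in J$.
\begin{itemize}
\item[(a)] $\|h_S\|\to1$, $\zeta\to1$, $\|h_H\|\to0$ and $w(H)\to0$.
\item[(b)] Let $\xi=\xi_{S\cup H}+e(b)$ satisfy $\|X\xi\|\to0$ and
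$\|\xi_{S\cup H}\|^2+\sum_Jw_jb_j^2/\pi_j=O(1)$. Then there is a sequence of
numbers $c$ such that
\[
\sum_{j\in J}w_j\pi_j\,|b_j-c(1-\pi_j)|\to0 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\delta=\sqrt{u/t}$, so that $\kL(t)=(1+\delta)/(1-\delta)$. Put
$\Sigma=(1-\delta)X^\top X$ and $R=\Sigma-I$. Principal submatrices of $R$ on
sets of weight at most $t$ have norm at most $\delta+o(1)$.

Let $\chi\in\R^J$ be any sequence with
\begin{equation}\label{eq:chi}
\sum_Jw_j\chi_j=0,\qquad|\chi_j|\le\pi_j(1-\pi_j)/2 .
\end{equation}
Sample $T$ with probabilities $\pi+\chi$, and put $V=S\cup H\cup T$ and
$q=e_T-uf$. Then $\E\|q\|^2=u\zeta+u^2\|f\|^2$, and hence
\begin{equation}\label{eq:cz}
\Psi(\chi):=\E f^\top Rq\le\delta\|f\|\sqrt{u\zeta+u^2\|f\|^2}+o(1).
\end{equation}
When $\chi=0$ we have $\E q=-uh$, so $\Psi(0)=u\|f\|^2+o(1)$. Squaring
\eqref{eq:cz} gives $t\|f\|^2\le\zeta+u\|f\|^2+o(1)$, that is,
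$\|f\|^2\le\zeta+o(1)$. Together with \eqref{eq:budget} and \eqref{eq:alt},
this proves (a).

The right side of \eqref{eq:cz} thus tends to $u$. Since $\Psi$ is affine and
$-\chi$ also satisfies \eqref{eq:chi}, we conclude that $\Psi(\chi)\to u$.
Moreover,
\[
\E\|q\|^2\to ut,\qquad\E\|(Rq)_V\|^2\le u^2+o(1),\qquad
\E\|(Rf)_V\|^2\le u/t+o(1).
\]
Expanding squares gives
\begin{equation}\label{eq:tight}
\E\|(Rq)_V-uf\|^2\to0,\qquad\E\|(Rf)_V-q/t\|^2\to0 .
\end{equation}
As $e_T=q+uf$, it follows that
\begin{equation}\label{eq:eT}
\E\|(Re_T)_V-\delta^2(f+e_T)\|^2\to0 .
\end{equation}

Restrict \eqref{eq:eT} to $S\cup H$ and apply Jensen's inequality. This gives
$(\Sigma e(\pi+\chi))_{S\cup H}=\delta^2f+o(1)$. Subtracting the case $\chi=0$,
\begin{equation}\label{eq:head}
\|(\Sigma e(\chi))_{S\cup H}\|\to0 .
\end{equation}

For $j\in J$ put $a_j=e_j^\top\Sigma e_j$ and
$\psi_j(\cdot)=e_j^\top\Sigma e(\cdot)/\sqrt{w_j}$. For $\alpha\in\R^J$ write
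$[\alpha]^2=\sum_Jw_j\pi_j\alpha_j^2$; operations inside brackets are
entrywise. By independence,
\[
\E(e_j^\top\Sigma e_T\mid j\in T)
=\sqrt{w_j}\,\big(\psi_j(\pi+\chi)+(1-\pi_j-\chi_j)a_j\big).
\]
Keep the components along $e_j$, $j\in T$, in \eqref{eq:eT}, and apply Jensen's
inequality conditionally on $j\in T$. Since $\pi+\chi\ge\pi/2$, we get
\begin{equation}\label{eq:rows}
[\,\psi(\pi+\chi)+(1-\pi-\chi)a-1-\delta^2\,]\to0 .
\end{equation}
The second limit in \eqref{eq:tight}, with $\chi=0$, gives
$\sum_J\pi_j(e_j^\top\Sigma f-\sqrt{w_j}/t)^2\to0$. By Lemma~\ref{lem:upper},
$\sum_J\pi_j(e_j^\top\Sigma h)^2\le\E\|X_T^\top Xh\|^2\to0$. Since
$e(\pi)=u(f-h)$, these yield $[\psi(\pi)-\delta^2]\to0$. Now \eqref{eq:rows}
with $\chi=0$ gives $[(1-\pi)a-1]\to0$. Subtracting that case from the general
case of \eqref{eq:rows} gives $[\psi(\chi)-\chi a]\to0$. Because
$|\chi_j|\le1-\pi_j$, we arrive at
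\begin{equation}\label{eq:diag}
[\,\psi(\chi)-\chi/(1-\pi)\,]\to0 .
\end{equation}

Take $\xi$ as in (b). The vector $Xe(\chi)$ is bounded by
Lemma~\ref{lem:upper}, so $\xi^\top\Sigma e(\chi)\to0$. By \eqref{eq:head} this
means $\sum_Jw_jb_j\psi_j(\chi)\to0$. Then \eqref{eq:diag} and Cauchy--Schwarz
give
\begin{equation}\label{eq:dual}
\sum_Jw_jb_j\chi_j/(1-\pi_j)\to0 .
\end{equation}
Let $c$ be a median of the numbers $b_j/(1-\pi_j)$ under the weights
$w_j\pi_j(1-\pi_j)$. Let $s_j$ be the sign of $b_j-c(1-\pi_j)$, with ties given
values in $[-1,1]$ that make the weighted mean of the $s_j$ zero. Then
$\chi_j=\pi_j(1-\pi_j)s_j/2$ satisfies \eqref{eq:chi}, and the sum in
\eqref{eq:dual} is half the sum in (b).
\end{proof}

We now combine the two lemmas to show that the menu contains a useful
direction.

\begin{lemma}\label{lem:progress}
There is a choice of $\varepsilon_0(t)>0$ such that, in each case of
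Theorem~\ref{thm:main}, some $\gamma=\gamma(t,v,\kappa)\in(0,1)$ has the
following property. Let $\bb=\bb_S$ with $w(S)\le1$, and let $w_j\le\gamma$ for
all $j\notin S$. If $h=\bb-x\ne0$ satisfies
\begin{equation}\label{eq:bad}
\|Xh\|\le\gamma\|h\|,\qquad\|x\|_w\le\|\bb\|_w+\gamma\|h\|,
\end{equation}
then the menu of $x$ contains a vector $d$ with $d^\top h\ge\gamma\|h\|$. In
case (iii) this means that \eqref{eq:bad} is impossible.
\end{lemma}
\begin{proof}
In case (i) we take $\varepsilon_0(t)=\gamma$. If no $\gamma$ works, there is a
sequence of counterexamples with $\gamma\to0$. By the triangle inequality,
\eqref{eq:bad} implies
\begin{equation}\label{eq:cone}
\|h_{S^c}\|_w\le\|h_S\|_w+\gamma\|h\|\le\|h_S\|+\gamma\|h\| .
\end{equation}
After scaling, the sequence is therefore critical, with limiting ratio $\kL(t)$
in case (i). Put it in normal form, scaling $x$ and $\bb$ along with $h$. For
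$j\in H\cup J$ we have $x_j=z_j\sqrt{w_j}\,e_j$, so the two definitions of
$e_j$ agree.

\emph{Cases (ii) and (iii).} Lemma~\ref{lem:tail} rules out case (iii). In case
(ii) it gives a constant $c>0$ with $\|h_{S^c}\|^2\ge2c$ eventually. Let $U$ be
the level set of $x$ at height $c$, and let $D=U\setminus S$. Since
$\|h_{S^c}\|_w\le1$, we have $w(U)\le1+1/c$ and $\|h_D\|^2\ge c$. Hence
$d=-x_D/\|x_D\|$ is eventually in the menu, and $d^\top h=\|h_D\|\ge\sqrt c$.
This is a contradiction.

\emph{Case (i).} The menu is symmetric, so $d^\top h\to0$ uniformly over it.
Apply Lemma~\ref{lem:rigid}(b) to $-uh$, for which $b=\pi$. We get numbers
$c_0$ with
\begin{equation}\label{eq:flat}
\sum_Jw_j\pi_j|\pi_j-c_0(1-\pi_j)|\to0 .
\end{equation}
Let $M=\sum_Jw_j\pi_j(1-\pi_j)\le u$. By \eqref{eq:flat},
$c_0M=u^2\|h_J\|^2+o(1)$. Since $\kL(t)<\kappa_*(t,t)$, Lemmas~\ref{lem:tail}
and~\ref{lem:rigid}(a) show that $c_0M$ is eventually bounded below by a
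positive constant. The same then holds for $c_0$ and for $\pi_*=c_0/(1+c_0)$.

Let $D=\{j\in J:\pi_j\ge\pi_*/2\}$. On $J\setminus D$ the absolute value in
\eqref{eq:flat} is at least $c_0/2$. Therefore
\begin{equation}\label{eq:leak}
\|h_{J\setminus D}\|_w\to0,\qquad\|h_{J\setminus D}\|\to0,\qquad
\|h_{H\cup D}\|_w\to1 .
\end{equation}
Let $U$ be the level set of $x$ at height $\pi_*/(2u)$. Then
$U\setminus S=H\cup D$ and $w(U)=O(1)$. As $e_U/\|e_U\|$ is in the menu,
\[
h^\top e_U=h_S^\top e_{U\cap S}-\|h_{H\cup D}\|_w\to0 .
\]
Thus $h_S^\top e_{U\cap S}\to1$, while $\|h_S\|\to1$ and $\|e_{U\cap S}\|\le1$.
It follows that $\|h_S-e_{U\cap S}\|\to0$.

The vector $h'=e_{U\cap S}+h_{H\cup D}$ lies in the span of $\{e_j:j\in U\}$.
By the last limit and \eqref{eq:leak}, $h-h'$ tends to zero in both norms.
Lemma~\ref{lem:upper} gives $\|Xh'\|\to0$. Hence $\xi=\xi_U$ satisfies
$\|X\xi\|\le\|Xh'\|/\|h'\|\to0$.

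Write $\xi=\xi_{S\cup H}+e(b)$. Here $b$ vanishes outside $D$, and
$\pi_j\ge\pi_*/2$ on $D$, so Lemma~\ref{lem:rigid}(b) applies and yields
numbers $c$. They satisfy $|c|M\le\|\xi_D\|_w+o(1)=O(1)$, so $c/c_0$ is
bounded. Put
\[
\xi'=\xi+(uc/c_0)h .
\]
This vector is bounded, $\|X\xi'\|\to0$, and $\xi'_J=e(b-(c/c_0)\pi)$.
Lemma~\ref{lem:rigid}(b) and \eqref{eq:flat} give
$\sum_Jw_j\pi_j|b_j-(c/c_0)\pi_j|\to0$, whence $\|\xi'_D\|_w\to0$. Also
$\|\xi'_{J\setminus D}\|_w\to0$ by \eqref{eq:leak}, and
$\|\xi'_H\|_w\le\sqrt{w(H)}\|\xi'\|\to0$. Thus $\|\xi'_{S^c}\|_w\to0$.

The set $F=\{j\notin S:\|\xi'_j\|>\sqrt{w_j}\}$ now has weight $o(1)$, and the
part of $\xi'$ outside $S\cup F$ tends to zero in both norms. By
$\phi_-(t)\ge1$ and Lemma~\ref{lem:upper},
$\|\xi'_{S\cup F}\|\le\|X\xi'_{S\cup F}\|\to0$. Hence $\|\xi'\|\to0$. The unit
vector $\xi_U$ is therefore within $o(1)$ of a multiple of $h$, so
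$|\xi_U^\top h|/\|h\|\to1$. Since $\xi_U$ is in the menu, this is a
contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Take $\varepsilon_0(t)$ and $\gamma$ from Lemma~\ref{lem:progress}, and work
with the rescaled $X$, $y$ and $\lambda$. Assumption~\ref{as:noise} says that
$\bb\in\cal F$. Let $S$ be a $(g,k)$-set supporting $\bb$. We show by induction
on the rounds that $\|\hb-\bb\|\le r$. This holds initially, because
\[
\|\bb\|^2\le\|X\bb\|^2\le(\|X^\top y\|+2\lambda)\|\bb\| .
\]

Suppose it holds at the start of a round. Then $\|\hb-\bb\|_w\le\sqrt2\,r$, so
one of the values $N$ satisfies $0\le N-\|\bb\|_w\le\tau$. Take this $N$, and
let $L$ be the set of large groups in $S$. The resulting closed convex set $P$
contains $\bb$. Its elements vanish on the large groups outside $S$, so we may
delete those groups when applying Lemma~\ref{lem:progress}.

Let $x\in P$ and $h=\bb-x$, and suppose $\|h\|\ge\theta r$. Then
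$\tau\le\gamma\|h\|$, which gives the second condition in \eqref{eq:bad}. That
condition alone implies \eqref{eq:cone}, and so $\|h\|_w\le3\|h\|$. Since both
$x$ and $\bb$ lie in $\cal F$,
\[
\|Xh\|^2\le2\lambda(\|h\|+\|h\|_w)\le8\lambda\|h\|
\le\gamma^2\theta r\|h\|\le\gamma^2\|h\|^2 .
\]
Lemma~\ref{lem:progress} provides $d$ in the menu with $d^\top h\ge\tau$.
Projection onto $P$ does not increase the distance to $\bb$, so the
corresponding child $x'$ satisfies
\[
\|\bb-x'\|^2\le\|h-\tau d\|^2\le\|h\|^2-\tau^2 .
\]
The root is within $r$ of $\bb$, and the allowed depth is
$\lceil r^2/\tau^2\rceil$. Some node is therefore within $\theta r$ of $\bb$.
After rounding in Step 3 it is within $2\theta r$.

For any strongly group-sparse $\beta$, the difference $h=\bb-\beta$ is
supported on two sets of weight at most $1$. Consequently
\[
\|h\|^2-5\lambda\|h\|\le\|y-X\beta\|^2-\|y-X\bb\|^2
\le2\kappa\|h\|^2+5\lambda\|h\| .
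\]
Compare the selected candidate with the one just found. Completing squares,
\[
\|\hb-\bb\|\le\sqrt{2\kappa}\cdot2\theta r+5\lambda
\le\Big(\frac{\sqrt2}{4}+\frac5{64}\Big)r<\frac r2 .
\]
This completes the induction. At termination $r<8\lambda/(\gamma^2\theta)$,
which is \eqref{eq:main} in the original units.

Halving $r$ gives the stated number of rounds. In one round there are at most
$(m+1)^{1/\gamma}$ choices of $L$ and $1+4/(\gamma\theta)$ choices of $N$. The
depth of each tree is bounded in terms of $(t,v,\kappa)$. The spectral menu has
at most $4m$ elements. Since level sets are nested, the subset menu has at most
$2^{1/(\gamma\min_jw_j)}$ elements. The running times follow.

\end{document}
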